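\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{{\mathbf m}}
\newcommand{\q}{{\mathbf q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathrm{I}}
\DeclareMathOperator{\D}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{The threshold in the general multiplier method for waves:\\
rough obstacles and uniform control times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cornilleau and Loh\'eac stabilize and control waves by means of Lipschitz
multipliers $\m$ whose divergence satisfies a pinching condition $c(\m)>0$.
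This is stronger than the classical assumption that $\m$ is uniformly monotone.
We consider a compact Dirichlet obstacle with non-empty interior, invariant under
the backward flow of $\m$, and a linear feedback on a smooth outer boundary which
$\m$ crosses outward. We prove that $c(\m)>0$ gives exponential decay without any
regularity of the obstacle. In dimension $n\ge3$ the threshold $0$ cannot be
lowered, even for gradients of uniformly convex functions, and for $n\ge4$ uniform
decay can fail with $c(\m)=0$. In the plane such gradients need no pinching,
provided their zero is interior to the obstacle. For smooth domains and normalized
multipliers, we also reduce the time of domain-independent observability from
$O(c^{-1})$ to $O(c^{-1/2})$. This order is optimal for $n\ge4$.
\end{abstract}

\section*{Introduction}

This paper deals with the hypotheses of the multiplier method for the wave
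equation in a bounded domain $\Omega\subset\R^n$. Given a vector field $\m$, one
splits the boundary into a part $\partial\Omega_D$ where $\m\cdot\nu\le0$ and a
part $\partial\Omega_N$ where $\m\cdot\nu\ge0$, $\nu$ being the outward unit
normal. One then studies
\[
(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }\Omega\times\R_+^*,\\
u=0&\text{on }\partial\Omega_D\times\R_+^*,\\
\partial_\nu u=-\m\cdot\nu\,u'&\text{on }\partial\Omega_N\times\R_+^*,\\
(u,u')(0)=(u_0,u_1)&\text{in }\Omega,
\end{array}\right.
\]
and its energy $E(t)=\frac12\int_\Omega(|u'|^2+|\nabla u|^2)\,dx$. The same
computation yields observability of the Dirichlet problem from $\partial\Omega_N$.

The usual choices are $\m=x-x_0$ \cite{L,KZ} and its rotated versions
\cite{O,CLO}. Non-affine fields go back to Strauss \cite{St}, Morawetz, Ralston
and Strauss \cite{MRS}, and Chen \cite{Ch}. Let $\lambda_\m(x)$ be the least
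eigenvalue of the symmetric part $(\nabla\m)^s(x)$. For a regular field in a
regular domain, with $\m\cdot\nu$ bounded away from zero on $\partial\Omega_N$,
Lagnese \cite{La} obtained exponential decay from uniform monotonicity,
$\inf\lambda_\m>0$. This is what geometric optics \cite{BLR} suggests. Along a
billiard ray of direction $\xi$, the quantity $\m\cdot\xi$ grows at a rate at
least $\lambda_\m$, and it does not decrease at reflections on $\partial\Omega_D$.
So the ray cannot avoid $\partial\Omega_N$ for longer than
$2\|\m\|_\infty/\inf\lambda_\m$.

Cornilleau and Loh\'eac \cite{CL} allow Lipschitz fields, but they require
positivity of the smaller number
\begin{equation}\label{c}
c(\m)=\frac12\Bigl(\essinf_\Omega\D\m-\esssup_\Omega(\D\m-2\lambda_\m)\Bigr).
\end{equation}
They get observability for $T>2\|\m\|_\infty/c(\m)$, with a constant which does
not otherwise involve the domain. Their condition plays no role for rays. It
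arises because the coefficient $a$ in the multiplier $2\m\cdot\nabla u+au$ is
taken constant, and so it looks like an artefact of the proof. We ask whether
$c(\m)$ has a meaning for the waves themselves.

It does. For $n\ge3$, $c(\m)=0$ is the exact threshold both for stabilization
outside arbitrary flow-invariant obstacles and for observability constants which
are independent of the domain. The idea is the following. A wave travelling among
many thin Dirichlet wires acquires a mass, whose square is the capacity of the
wires per unit volume. Suppose that the wires follow the flow of $\m$. Volume
grows at the rate $\D\m$, evaluated between the wires. Capacity can grow at the
rate $\D\m-2\lambda_\m$, evaluated next to them. A Lipschitz field can thus make
the squared mass behave like $e^{-2c(\m)s}$ along its flow. If $c(\m)<0$ this is
a potential barrier. If $c(\m)$ is small and positive, it is a weak force, which
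needs a time of order $c(\m)^{-1/2}$ to expel the wave.

The closest results on rough geometries known to us use the radial field.
Resolvent bounds hold outside arbitrary compact star-shaped obstacles
(\cite{CM}, see also \cite{CS}), and Ervedoza, Imba, Mercado and Osses
\cite{EIMO} treat rough coefficients by passing to the limit in uniform multiplier
estimates. Several of our tools are classical. The effective mass is the
``crushed ice'' effect of Rauch and Taylor \cite{RT} and of Cioranescu and Murat
\cite{CiM}. Localization in a thin guide by its transverse eigenvalue is studied
for instance in \cite{FS}, and uniform control in the presence of a large
potential in \cite{Y}. Accumulating smaller and smaller traps at one point is a
device used in \cite{CZ,CS2}. What is new here is that such traps are compatible
with a uniformly monotone Lipschitz multiplier, exactly up to the threshold
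of \cite{CL}.

\section{Notations and main results}

Throughout, $n\ge2$ and functions may be complex-valued. For a real symmetric
matrix $N$ with least eigenvalue $\lambda(N)$, and for $a\in\R$, we put
\[
c_a(N)=\min\{\tr N-a,\ a-\tr N+2\lambda(N)\}.
\]
Both $\lambda$ and $c_a$ are concave Lipschitz functions of $N$. We define
$c(\m)$ by \eqref{c} whatever its sign, and we set
$\lambda(\m)=\essinf_\Omega\lambda_\m$. Then
\[
c(\m)=\max_{a\in\R}\ \essinf_\Omega c_a\bigl((\nabla\m)^s\bigr)\le\lambda(\m).
\]

\subsection*{Boundary stabilization}

Let $G\subset\R^n$ be a smooth bounded domain, and let $\m$ be a Lipschitz field
on $\R^n$ with flow $\Phi_t$. We assume that
\begin{equation}\label{H}
\left|\begin{array}{l}
K\subset G\text{ is compact with non-empty interior, and }
\Omega=G\setminus K\text{ is connected},\\
\m\cdot\nu>0\text{ on }\partial G,\quad\text{and}\quad
\Phi_{-t}(K)\subset K\text{ for all }t\ge0 .
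\end{array}\right.
\end{equation}
We take $\partial\Omega_N=\partial G$ and $\partial\Omega_D=\partial K$. For a
smooth obstacle, the last condition means that $\m\cdot\nu\le0$ on
$\partial\Omega_D$. There is no interface between the two boundary conditions.

Let $H^1_D$ be the closure in $H^1(G)$ of the smooth functions vanishing near $K$.
We equip $\mathcal H=H_D^1\times L^2(\Omega)$ with the norm
$\|(u,v)\|^2=\|\nabla u\|^2+\|v\|^2$. Unlabelled norms of functions are $L^2$
norms. By the Lax--Milgram and Lumer--Phillips theorems, the operator
$\A(u,v)=(v,\Delta u)$ with domain
\[
D(\A)=\{(u,v)\in H_D^1\times H_D^1:\ \Delta u\in L^2(\Omega),\
\partial_\nu u=-\m\cdot\nu\,v\text{ on }\partial G\}
\]
generates a contraction semigroup $S(t)$, which solves $(S)$. Solutions with data
in $D(\A)$ are called strong.

\begin{theorem}\label{T1}
Assume \eqref{H} and one of the following conditions:
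\begin{enumerate}
\item[(i)] $c(\m)>0$;
\item[(ii)] $\lambda(\m)>0$ and $\m$ is of class $\mathcal C^1$;
\item[(iii)] $\lambda(\m)>0$, $n=2$, and $\m$ is a gradient which does not vanish
on $\overline\Omega$.
\end{enumerate}
Then there are $C,\alpha>0$ such that every solution of $(S)$ satisfies
$E(t)\le Ce^{-\alpha t}E(0)$.
\end{theorem}

Our main result shows that the threshold in (i) cannot be lowered when $n\ge3$.
It also shows that (ii) fails if $\m$ has a single Lipschitz singularity, and
that (iii) fails in every higher dimension.

\begin{theorem}\label{T2}
Let $n\ge3$, $0<\varepsilon\le1$ and $G=B(0,3)$. In each of the two cases below
there are $K$ and a Lipschitz gradient field $\m$ such that \eqref{H} holds,
$\lambda(\m)\ge1$ and $\m\ne0$ on $\overline\Omega$. Away from one point, $\m$ and
$\partial K$ are $\mathcal C^\infty$ and $\m\cdot\nu<0$ on $\partial K$.
\begin{enumerate}
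\item[(a)] One has $c(\m)\ge-\varepsilon$, and for every $p>2$ some strong
solution of $(S)$ satisfies
\[
\limsup_{t\to\infty}\,(\log t)^pE(t)=\infty .
\]
\item[(b)] If $n\ge4$, one has $c(\m)=0$,
$\I\le\nabla\m\le(\frac{n-1}{n-3}+\varepsilon)\I$ a.e., and $\|S(t)\|=1$ for all
$t\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The non-linear example of \cite{CL} includes the fields $x+\mathbf F(x)$ with
$\|(\nabla\mathbf F)^s\|_\infty<1/n$. Dividing the field in (b) by
$\frac{n-2}{n-3}$, we see that for $n\ge4$ no bound larger than $1/(n-2)$ ensures
uniform decay under \eqref{H}.
\end{remark}

\subsection*{Boundary control problem}

Let now $\Omega$ be any bounded $\mathcal C^2$ domain, and let
$\partial\Omega_N=\{x\in\partial\Omega:\m\cdot\nu>0\}$. By duality \cite{L}, exact
Dirichlet controllability from $\partial\Omega_N$ in time $T$ amounts to
\begin{equation}\label{obs}
E(0)\le C\int_0^T\!\!\int_{\partial\Omega_N}|\partial_\nu u|^2\,d\sigma\,dt
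\end{equation}
for all finite energy solutions of
\[
(\Sigma')\qquad u''-\Delta u=0\ \text{ in }\Omega\times(0,T),\qquad
u=0\ \text{ on }\partial\Omega\times(0,T).
\]

\begin{theorem}\label{T3}
Let $\m\in W^{1,\infty}(\Omega)$ satisfy $c(\m)>0$. Every finite energy solution
of $(\Sigma')$ satisfies
\[
\Bigl(c(\m)T-\frac{36\|\m\|_\infty^2}{\lambda(\m)T}\Bigr)E(0)\le
\int_0^T\!\!\int_{\partial\Omega_N}\m\cdot\nu\,|\partial_\nu u|^2\,d\sigma\,dt .
\]
\end{theorem}

Thus an explicit constant is available for
$T>6\|\m\|_\infty/\sqrt{c(\m)\lambda(\m)}$. This improves on the time of \cite{CL}
when $c(\m)<\lambda(\m)/9$.

To discuss optimality, let $T_n(c)$ be the infimum of the times $T$ for which
\eqref{obs} holds, with one and the same $C$, for all smooth bounded domains
$\Omega\subset\R^n$ and all smooth fields satisfying
\[
\|\m\|_{L^\infty(\Omega)}\le1,\qquad\lambda(\m)\ge1,\qquad c(\m)\ge c .
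\]
We agree that $\inf\emptyset=\infty$. In this class no billiard ray avoids
$\partial\Omega_N$ for a time longer than $2$, and \cite{CL} gives $T_n(c)\le2/c$
for $c>0$.

\begin{theorem}\label{T4}
If $n\ge3$ and $c<0$, then $T_n(c)=\infty$. If $n\ge4$, then $T_n(0)=\infty$ and
\[
\frac1{600\sqrt c}\le T_n(c)\le\frac6{\sqrt c}\qquad\text{for }0<c\le\frac12 .
\]
The upper bound holds for all $n\ge2$.
\end{theorem}

We do not know whether (iii) extends to non-gradient fields, nor whether (b) holds
for $n=3$. The order of $T_2(c)$ and $T_3(c)$ as $c\to0^+$ is also left open.

Section 2 contains a Rellich inequality for rough obstacles. Theorem \ref{T1} is
proved in Section 3 and Theorem \ref{T3} in Section 4. Section 5 is devoted to the
examples which give Theorems \ref{T2} and \ref{T4}.

\section{Rellich inequality}

No normal derivative is available on $\partial K$. We replace the boundary term by
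a one-sided variation of the Dirichlet integral. For dilations this argument is
known from Pohozaev inequalities, see for instance \cite{RS}.

\begin{proposition}\label{R}
Let $G,K,\Omega$ be as in \eqref{H}, and let $\q$ be a Lipschitz field on
$\overline G$ whose backward flow maps $K$ into itself. Let $u\in H_D^1$ satisfy
$\Delta u\in L^2(\Omega)$ and be of class $H^2$ near $\partial G$. Then
\begin{align*}
2\re\int_\Omega\Delta u\;\q\cdot\nabla\bar u\,dx\le{}&
\int_\Omega\bigl(\D\q\,|\nabla u|^2-2(\nabla\q)^s(\nabla u,\nabla\bar u)\bigr)dx\\
&+\int_{\partial G}\bigl(2\re(\partial_\nu u\;\q\cdot\nabla\bar u)
-\q\cdot\nu\,|\nabla u|^2\bigr)d\sigma .
\end{align*}
\end{proposition}

\begin{proof}
Take $\xi\in\mathcal C_c^\infty(G)$ equal to $1$ near $K$. For the field
$(1-\xi)\q$ equality holds, by the usual Rellich identity for $H^2$ functions. We
may therefore assume that $\q$ has compact support in $G$.

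The flow $\Phi_t$ of $\q$ then consists of bi-Lipschitz maps of $G$ which are the
identity near $\partial G$. Let $t>0$ and $u^t=u\circ\Phi_{-t}$. If a function
vanishes near $K$, so does its composition with $\Phi_{-t}$. Hence $u^t\in H_D^1$
and $u^t-u\in H_0^1(\Omega)$. It follows that
\begin{equation}\label{var}
-2\re\int_\Omega\Delta u\,\overline{(u^t-u)}
=2\re\int_G\nabla u\cdot\nabla\overline{(u^t-u)}
\le\|\nabla u^t\|^2-\|\nabla u\|^2 .
\end{equation}
As $t\to0^+$, we have $(u^t-u)/t\to-\q\cdot\nabla u$ in $L^2$. The maps
$(\Phi_t-\mathrm{id})/t$ are uniformly Lipschitz and converge uniformly to $\q$.
So their Jacobian matrices $N_t$ converge weakly-$*$ in $L^\infty$ to $\nabla\q$.
A change of variables gives
\begin{align*}
\|\nabla u^t\|^2&=\int_G|(\I+tN_t)^{-\mathsf T}\nabla u|^2\det(\I+tN_t)\\
&=\|\nabla u\|^2+t\int_G\bigl(\tr N_t\,|\nabla u|^2
-2N_t^s(\nabla u,\nabla\bar u)\bigr)+O(t^2).
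\end{align*}
We divide \eqref{var} by $t$ and pass to the limit, recalling that $\nabla u=0$
a.e.\ on $K$.
\end{proof}

\section{Stabilization outside rough obstacles}

For a fixed configuration, pinching is needed only locally.

\begin{proposition}\label{loc}
Assume \eqref{H}. Let $\q=\psi\m$, where $\psi$ is a positive Lipschitz function
on $\overline G$. Suppose that there are $a\in\mathcal C(\overline\Omega)$ and
$c>0$ such that $c_{a(x)}((\nabla\q)^s(x))\ge c$ a.e.\ in $\Omega$. Then $S(t)$ is
exponentially stable.
\end{proposition}

\begin{proof}
By the Gearhart--Pr\"uss theorem \cite{P}, it is enough to show that
$(ik-\A)^{-1}$ exists and is bounded uniformly in $k\in\R$. For
$U=(u,v)\in D(\A)$ we have
\[
\re\langle\A U,U\rangle=-\int_{\partial G}\m\cdot\nu\,|v|^2,\qquad
\|\nabla u\|^2=-\int_\Omega\Delta u\,\bar u-\int_{\partial G}\m\cdot\nu\,v\bar u .
\]
The space $H^1(G)$ embeds compactly into $L^2(G)$ and $L^2(\partial G)$. The
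second identity, applied to differences, therefore shows that $\A$ has compact
resolvent. It also shows that $\A$ is injective. If $\A U=ikU$ with $k\neq0$, the
first identity gives $u=\partial_\nu u=0$ on $\partial G$, and $u=0$ by unique
continuation. Hence $i\R$ lies in the resolvent set.

After decreasing $c$ we may take $a$ smooth. Put $Mu=2\q\cdot\nabla u+au$. For
$U\in D(\A)$ we have $\partial_\nu u\in H^{1/2}(\partial G)$, so $u$ is $H^2$ near
$\partial G$. The fields $\q$ and $\m$ have the same oriented orbits, so
Proposition \ref{R} applies. Together with Green's formula it gives
\begin{align*}
\re\int_\Omega(\Delta u\,\overline{Mu}+v\,\overline{Mv})\le{}&
-c\|U\|^2-\re\int_\Omega\bar u\,\nabla a\cdot\nabla u\\
&+\int_{\partial G}\bigl(\re(\partial_\nu u\,\overline{Mu})
+\q\cdot\nu\,(|v|^2-|\nabla u|^2)\bigr).
\end{align*}
Since $\q\cdot\nu>0$ and $|\partial_\nu u|\le C|v|$ on $\partial G$, Young's
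inequality yields
\begin{equation}\label{res}
c\|U\|^2\le-\re\int_\Omega(\Delta u\,\overline{Mu}+v\,\overline{Mv})
+C\|u\|\,\|\nabla u\|+C\int_{\partial G}(|u|^2+|v|^2).
\end{equation}

Suppose that, along a sequence, $\|U\|=1$, $|k|\to\infty$ and $(\A-ik)U\to0$. Then
$v\to0$ in $L^2(\partial G)$. From $v=iku+o(1)$ in $H^1(G)$ we get $u\to0$ in
$L^2(\Omega)$ and in $L^2(\partial G)$. Finally $\Delta u=ikv+o(1)$ and
$Mv=ikMu+o(1)$ in $L^2(\Omega)$, so that
\[
\int_\Omega(\Delta u\,\overline{Mu}+v\,\overline{Mv})
=(ik-ik)\int_\Omega v\,\overline{Mu}+o(1)=o(1).
\]
This contradicts \eqref{res}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In case (i) we take $\q=\m$ and $a$ constant. In case (ii) we take $\q=\m$ and
$a=\D\m-\lambda(\m)$.

In case (iii) write $\m=\nabla\varphi$, and choose $\psi=e^{\gamma\varphi}/|\m|$
on $\overline\Omega$, with $\gamma$ large. In the orthonormal frame
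$e_1=\m/|\m|$, $e_2=e_1^\perp$, we find
\[
(\nabla\q)^s=e^{\gamma\varphi}
\begin{pmatrix}\gamma|\m|&b_1/2\\ b_1/2&b_2\end{pmatrix},
\qquad b_i=\frac{\nabla^2\varphi(e_i,e_2)}{|\m|}.
\]
The $b_i$ are bounded, and $b_2\ge b_0$ for a constant $b_0>0$. Let
$a=\gamma|\m|e^{\gamma\varphi}$, which is continuous. Then
$\D\q-a\ge b_0e^{\gamma\varphi}$. For large $\gamma$ we also have
\[
a-\D\q+2\lambda_\q
=e^{\gamma\varphi}\Bigl(\gamma|\m|-\sqrt{(\gamma|\m|-b_2)^2+b_1^2}\Bigr)
\ge\frac{b_0}2e^{\gamma\varphi}.
\]
In all three cases Proposition \ref{loc} applies.
\end{proof}

\section{Observability in a shorter time}

\begin{proof}[Proof of Theorem \ref{T3}]
By density we may consider a real solution with data in
$(H^2\cap H_0^1)\times H_0^1$. Its energy $E$ is constant. Write $c=c(\m)$,
$\lambda=\lambda(\m)$ and $R=\|\m\|_\infty$. Choose a constant $a$ with
$c_a((\nabla\m)^s)\ge c$ a.e., and put
\[
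\alpha=\D\m-a,\qquad\beta=2\lambda_\m-\alpha .
\]
Then $\alpha\ge c$, $\beta\ge c$ and $\alpha+\beta\ge2\lambda$. Since
$\D\m\ge2\lambda_\m$, we also have $0<a<\D\m$. Let $Mu=2\m\cdot\nabla u+au$ and
$P(t)=\int_\Omega u'Mu$. The Rellich identity gives, as in \cite{CL},
\begin{equation}\label{id}
P'(t)+\int_\Omega(\alpha|u'|^2+\beta|\nabla u|^2)\le
\mathcal B(t):=\int_{\partial\Omega_N}\m\cdot\nu\,|\partial_\nu u|^2 .
\end{equation}

If $c\ge\lambda/9$, the argument of \cite{CL} suffices. Indeed
\[
\|Mu\|^2=4\|\m\cdot\nabla u\|^2+\int_\Omega a(a-2\D\m)u^2\le4R^2\|\nabla u\|^2 ,
\]
so $|P|\le2RE$ and $\int_0^T\mathcal B\ge(2cT-4R)E$. We conclude because
$cT+36R^2/(\lambda T)\ge12R\sqrt{c/\lambda}\ge4R$.

Let now $c\le\lambda/9$. We multiply \eqref{id} by $\psi^2$, where
$\psi(t)=\sin(\pi t/T)$, and integrate by parts:
\begin{equation}\label{wt}
\int_0^T\!\mathcal B\ge\int_0^T\!\!\int_\Omega
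\bigl(\psi^2(\alpha|u'|^2+\beta|\nabla u|^2)-4\psi\psi'u'\,\m\cdot\nabla u\bigr)
+\frac a2\int_0^T(\psi^2)''\|u\|^2 .
\end{equation}
At each point let $X$ and $Y$ be the smaller and the larger of $|u'|$ and
$|\nabla u|$. Then
\begin{align*}
\alpha|u'|^2+\beta|\nabla u|^2&\ge c(X^2+Y^2)+2(\lambda-c)X^2,\\
4R|\psi\psi'|XY&\le2(\lambda-c)\psi^2X^2+\frac{2R^2}{\lambda-c}\,\psi'^2Y^2 .
\end{align*}
So the double integral in \eqref{wt} is at least
$\bigl(cT-\frac{2\pi^2R^2}{(\lambda-c)T}\bigr)E$.

For the last term, let $J=\int_\Omega u^2\D\m$. We have
$J=-2\int_\Omega u\,\m\cdot\nabla u\le2R\sqrt{J/(2\lambda)}\sqrt{2E}$, whence
$a\|u\|^2\le J\le4R^2E/\lambda$. The negative part of $(\psi^2)''$ has integral
$2\pi/T$. The last term of \eqref{wt} is therefore at least
$-4\pi R^2E/(\lambda T)$. Since $\frac94\pi^2+4\pi<36$, the proof is complete.
\end{proof}

\section{Examples}

In this section $d=n-1\ge2$ and $x=(y,z)\in\R^d\times\R$. The first Dirichlet
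eigenvalue of a bounded open set $\omega\subset\R^d$ is denoted by
$\Lambda(\omega)$. We first construct expanding domains in $\R^d$ whose first
eigenvalue has a prescribed behaviour. They will be the cross-sections of a thin
wave guide.

\subsection{Expanding perforated domains}

Let $D\subset\R^d$ be an open ball. Let $J_\delta$ be the set of
$j\in\delta\mathbb Z^d$ such that the cube $Q_j=j+[-\delta/2,\delta/2]^d$ lies in
$D$. For $0<\rho<\delta/2$ we put
\[
D_{\delta,\rho}=D\setminus\bigcup_{j\in J_\delta}\overline B(j,\rho),\qquad
\gamma(\delta,\rho)=|\mathbb S^{d-1}|\Bigl(\int_\rho^{\delta/2}r^{1-d}dr\Bigr)^{-1}.
\]
The number $\gamma$ is the capacity of the spherical condenser with radii $\rho$
and $\delta/2$. We need only the following weak form of the results of
\cite{RT,CiM}, and we include its proof.

\begin{lemma}\label{ice}
Suppose that $\delta\to0$ and $\gamma(\delta,\rho)/\delta^d\to\mu\in(0,\infty)$.
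Then
\[
\mu\le\liminf\Lambda(D_{\delta,\rho})\le\limsup\Lambda(D_{\delta,\rho})
\le\bigl(\sqrt\mu+\sqrt{\Lambda(D)}\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $u\in H_0^1(D_{\delta,\rho})$, and let $u_j$ be its mean over
$\partial B(j,\delta/2)$. Integration along radii gives
$\gamma|u_j|^2\le\|\nabla u\|^2_{L^2(Q_j)}$. By the Poincar\'e and trace
inequalities, $\|u-u_j\|_{L^2(Q_j)}\le C\delta\|\nabla u\|_{L^2(Q_j)}$. Hence
\[
\|u\|_{L^2(Q_j)}\le\bigl(\sqrt{\delta^d/\gamma}+C\delta\bigr)\|\nabla u\|_{L^2(Q_j)}.
\]
The rest of $D$ lies within $\sqrt d\,\delta$ of $\partial D$, and contributes at
most $C\delta^2\|\nabla u\|^2$ to $\|u\|^2$. This proves the lower bound.

Let $w$ be the $\delta\mathbb Z^d$-periodic continuous function which, in the cube
centred at $0$, vanishes for $|y|\le\rho$, equals $1$ for $|y|\ge\delta/2$, and is
harmonic in between. Its Dirichlet integral over a cube is $\gamma$. The
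hypothesis forces $\rho/\delta\to0$, so $w\to1$ in $L^2(D)$. For
$\phi\in\mathcal C_c^\infty(D)$, Riemann sums give
$\|\phi\nabla w\|^2\to\mu\|\phi\|^2$. Now $w\phi\in H_0^1(D_{\delta,\rho})$ and
$\|\nabla(w\phi)\|\le\|\phi\nabla w\|+\|\nabla\phi\|$. Optimizing in $\phi$ gives
the upper bound.
\end{proof}

We put $\theta=2$ if $d=2$ and $\theta=\frac{d-1}{d-2}$ if $d\ge3$. Let
$\mathcal R$ be the shell $\{1/20<|y|<60\}$.

\begin{proposition}\label{drum}
Let $|\kappa|\le1$ and $0<\eta\le1$. There exist a smooth function $\Psi(y,s)$ on
$\R^d\times[-1,2]$, supported in $\mathcal R\times[-1,2]$, domains
$\omega_s\Subset\mathcal R$ $(0\le s\le1)$, and a number $\mu>0$ with the
following properties.
\begin{enumerate}
\item[(i)] Each $\omega_s$ is an open ball from which finitely many disjoint
closed balls contained in it have been removed. The family $(\omega_s)$ is
transported by the flow of $X_s(y)=\theta y+\nabla_y\Psi(y,s)$.
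\item[(ii)] At every point, $N=\nabla X_s$ satisfies $c_d(N)\ge\kappa-\eta$ and
$\lambda(N)\ge1+\frac\kappa d-\eta$. If $d\ge3$, then also
$N\le(\frac{d-\kappa}{d-2}+\eta)\I$.
\item[(iii)] $e^{-\eta}\mu\le e^{2\kappa s}\Lambda(\omega_s)\le e^\eta\mu$ for
$0\le s\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\sigma=1+\kappa/d$. Put $\sigma_+=\frac{d-\kappa}{d-2}$ if $d\ge3$, and
$\sigma_+=\theta$ if $d=2$. Then $\frac12\le\sigma\le\frac32$,
$\sigma\le\theta\le\sigma_+$, and
\begin{equation}\label{conf}
c_d(t\I)=\min\{dt-d,\ d-(d-2)t\}\ge\kappa\qquad\text{for }\sigma\le t\le\sigma_+ .
\end{equation}

\emph{Step 1: radial fields.} Let $F$ be smooth on $\R$, constant on $(-\infty,0]$
and constant near $+\infty$. The field $F(\log(r/|y|))\,y$ is smooth. It differs
from $F(0)y$ by the gradient of a smooth radial function $\psi_{F,r}$ supported in
$\overline B(0,r)$. Its Jacobian matrix is symmetric, with eigenvalues $F$
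($d-1$ times) and $F-F'$. By \eqref{conf}, it satisfies (ii) whenever
\begin{equation}\label{slowF}
\sigma\le F\le\sigma_+,\qquad|F'|\le\eta/3 .
\end{equation}
If $d=2$, it also satisfies (ii) whenever
\begin{equation}\label{logF}
F\ge\sigma,\qquad0\le F'\le\min\{2-\kappa,\ F-\sigma+\eta/3\}.
\end{equation}
Indeed, in that case $\lambda(N)=F-F'\ge\sigma-\eta/3$,
$\tr N\ge2+\kappa-\eta/3$ and $\tr N-2\lambda(N)=F'\le2-\kappa$.

\emph{Step 2: the field and the domains.} Choose $F_1$ satisfying \eqref{slowF},
equal to $\theta$ on $(-\infty,0]$ and to $\sigma$ near $+\infty$. Put
$p(s)=e^{\theta s}(1,0,\dots,0)$. For some $r_*\in(0,1/20)$ we have
\[
\theta y+\nabla\psi_{F_1,1/20}(y-p(s))=\dot p(s)+\sigma(y-p(s))
\qquad\text{in }B(p(s),r_*).
\]
Let $D=B(0,e^{-3}r_*)$, and $p_j(s)=p(s)+e^{\sigma s}j$ for $j\in J_\delta$. Given
a non-decreasing profile $F_2$ equal to $\sigma$ on $(-\infty,0]$, we define
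\[
\Psi(y,s)=\psi_{F_1,1/20}(y-p(s))+\sum_{j\in J_\delta}\psi_{F_2,\delta/10}(y-p_j(s)).
\]
For $-1\le s\le2$, the ball $\overline B(p_j(s),\delta/10)$ is interior to the
cube $p(s)+e^{\sigma s}Q_j$, because $e^{-3/2}/2>1/10$. These cubes lie in
$B(p(s),r_*)$ and have disjoint interiors. In that ball,
\[
X_s(y)=\dot p_j+F_2\Bigl(\log\frac{\delta}{10|y-p_j|}\Bigr)(y-p_j).
\]
Thus (ii) holds if $F_2$ satisfies \eqref{slowF}, or \eqref{logF} when $d=2$. The
support condition holds since $e^{-2}\le|p(s)|\le e^4$. Set
\[
\omega_s=\bigl(p(s)+e^{\sigma s}D\bigr)\setminus
\bigcup_{j\in J_\delta}\overline B(p_j(s),\rho(s)),
\qquad\dot\rho=F_2\Bigl(\log\frac\delta{10\rho}\Bigr)\rho .
\]
As long as $\rho<\delta/10$, each boundary sphere is transported by the flow,
which gives (i). Moreover, with $\tilde\rho(s)=e^{-\sigma s}\rho(s)$,
\begin{equation}\label{scal}
\Lambda(\omega_s)=e^{-2\sigma s}\Lambda(D_{\delta,\tilde\rho(s)}).
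\end{equation}

\emph{Step 3: the size of the holes.} Fix $\mu$ so large that
$(1+\sqrt{\Lambda(D)/\mu})^2<e^\eta$. We shall choose $F_2$ and $\rho(0)$ so that,
as $\delta\to0$ and uniformly in $s\in[0,1]$,
\begin{equation}\label{cap}
\rho(s)/\delta\to0,\qquad
\gamma(\delta,\tilde\rho(s))/\delta^d\to\mu e^{2(\sigma-\kappa)s}.
\end{equation}
The last limit is at least $\mu$, because $\sigma\ge\kappa$. So \eqref{scal} and
Lemma \ref{ice} will give (iii) for small $\delta$.

If $d\ge3$, take $F_2$ satisfying \eqref{slowF} and equal to $\sigma_+$ near
$+\infty$. Define $\rho(0)$ by $(d-2)|\mathbb S^{d-1}|\rho(0)^{d-2}=\mu\delta^d$.
Then $\rho(0)/\delta\to0$, and $\rho(s)=\rho(0)e^{\sigma_+s}$ on $[0,1]$ for small
$\delta$. Now \eqref{cap} follows from $(d-2)(\sigma_+-\sigma)=2(\sigma-\kappa)$.

If $d=2$, first take $F_2$ satisfying \eqref{logF}, with $F_2'=2-\kappa$ near
$+\infty$. To obtain it, keep $F_2'\le\eta/3$ until $F_2\ge\sigma+3$, and then
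raise the slope. The function $\tau=\log(\delta/(10\rho))$ solves
$\dot\tau=-F_2(\tau)$. We choose $\tau(0)=2\pi/(\mu\delta^2)$ and get
\[
\tau(s)=\tau(0)e^{-(2-\kappa)s}+O(1),\qquad
\gamma(\delta,\tilde\rho(s))=\frac{2\pi}{\tau(s)+O(1)} .
\]
This is \eqref{cap}, since $2(\sigma-\kappa)=2-\kappa$. Once $\delta$ is fixed, we
let $F_2'$ decrease smoothly to $0$ on $[\tau(0)+1,\tau(0)+2]$ and keep $F_2$
constant afterwards. This makes $\Psi$ smooth, preserves \eqref{logF}, and does
not change $\omega_s$.
\end{proof}

\subsection{A thin wave guide}

Take the objects of Proposition \ref{drum} and a number $L$ such that
$\nabla X_s\le L\I$ everywhere. In particular $L\ge\theta>1$. Take also
$\ell\in(0,\frac12]$ and $s_0\ge0$, and put
\[
s(z)=s_0+L^{-1}\log z,\qquad s_1=s(1+\ell).
\]
We assume that $s_1\le1$. Two further parameters $r>0$ and $h>0$ will be small,
and $h$ is always chosen last.

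\emph{The multiplier.} Let $\zeta\in\mathcal C_c^\infty((1-\ell,1+2\ell))$ take
values in $[0,1]$ and equal $1$ on $[1,1+\ell]$. On its support, $-1<s(z)<2$. Put
$\Theta(Y,z)=\zeta(z)\Psi(Y,s(z))$ and
\[
\varphi_0=\tfrac12(\theta|y|^2+Lz^2),\qquad
\varphi_h=\varphi_0+h^2\Theta(y/h,z).
\]
Uniformly on $\R^n$, we have $\nabla^2\varphi_h=\mathrm{diag}(N,L)+O(h)$, where
$N$ is a convex combination of $\theta\I$ and a value of $\nabla X_s$. Since
$N\le L\I$, the matrix $\mathrm{diag}(N,L)$ has least eigenvalue $\lambda(N)$, and
$c_{d+L}(\mathrm{diag}(N,L))=c_d(N)$. By concavity,
\begin{equation}\label{hess}
\begin{gathered}
c_{d+L}(\nabla^2\varphi_h)\ge\kappa-\eta-O(h),\\
\bigl(1+\tfrac\kappa d-\eta-O(h)\bigr)\I\le\nabla^2\varphi_h\le(L+O(h))\I .
\end{gathered}
\end{equation}

\emph{The obstacle.} Fix a smooth convex body $K_0$, invariant under orthogonal
transformations of $y$ and under $z\mapsto-z$, such that
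\[
\{|y|\le1,\ |z|\le1\}\subset K_0\subset B(0,2)\cap\{|z|\le1\}.
\]
By convexity and symmetry, $\nabla\varphi_0$ points strictly out of $K_0$. We now
erect thin walls on the flat top of $K_0$.

Let $\Xi_s$ be the flow map of $X$ from time $s_0$ to time $s$. Fix a smooth
function $\beta$ which equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and
has $\beta'<0$ on $(\frac12,1)$. For small $r$ the functions
\[
b(Y)=\ell\,\beta\bigl(\dist(Y,\partial\omega_{s_0})/r\bigr),\qquad
H(Y,z)=z-1-b\bigl(\Xi_{s(z)}^{-1}(Y)\bigr)
\]
are smooth, and $\Xi_s(\operatorname{supp}b)\subset\mathcal R$ for
$s_0\le s\le s_1$. For $h<1/60$ we define the obstacle and the guide by
\begin{align*}
K_h&=K_0\cup\{(hY,z):\ 1<z\le1+\ell,\ H(Y,z)\le0\},\\
W&=\{(hY,z):\ 1<z<1+\ell,\ Y\in\omega_{s(z)},\ H(Y,z)>0\}.
\end{align*}
Both lie in $B(0,2)$. The sets $K_h\setminus K_0$ and $W$, and the support of
$\varphi_h-\varphi_0$, are contained in $h\mathcal R\times(1-\ell,1+2\ell)$.

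Over $\{|y|<1\}$, the upper boundary of $K_h$ is $\{H=0\}$, and $1\le z\le1+\ell$
there. In the coordinates $(Y,z)$ the field $\nabla\varphi_h$ reads
$(X_{s(z)}(Y),\,Lz+O(h^2))$ on this set. Along $(X_{s(z)},Lz)$, the function
$s(z)$ has derivative $1$, so $\Xi_{s(z)}^{-1}(Y)$ is constant. The derivative of
$H$ along $\nabla\varphi_h$ is therefore $Lz+O(h^2)>0$. Consequently, for small $h$,
\begin{equation}\label{out}
\partial K_h\text{ is smooth, and }\nabla\varphi_h\text{ points strictly out of }K_h .
\end{equation}

\emph{Functions on the guide.} Let $P_h$ be the Dirichlet realization of
$-h^2\Delta$ in $W$. The section of $W$ at height $z$ is $h\omega_z^*$, where
\[
\omega^*_z=\Xi_{s(z)}\bigl(\{Y\in\omega_{s_0}:\dist(Y,\partial\omega_{s_0})>t(z)\}\bigr)
\]
and $t(z)=r\beta^{-1}((z-1)/\ell)\in(r/2,r)$. These sets form a smooth family of
smooth connected subdomains of $\omega_{s(z)}$. For fixed $z$ they exhaust
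$\omega_{s(z)}$ as $r\to0$, so that $\Lambda(\omega_z^*)\to\Lambda(\omega_{s(z)})$.
We shall use three facts.

\begin{enumerate}
\item[(W1)] If $u\in H_0^1(W)$, then
$h^2\int|\nabla_yu|^2dy\ge\Lambda(\omega_{s(z)})\int|u|^2dy$ for a.e.\ $z$.

\item[(W2)] Let $\Omega=B(0,3)\setminus K$, where $K\subset B(0,2)$ is compact,
contains $K_h$ and does not meet $W$. Let $\chi(z)$ be smooth and vanish near
$[1+\ell,\infty)$. For $u\in D(P_h)$, the extension of $\chi u$ by zero belongs to
$H_0^1(\Omega)$. Its Laplacian in $\Omega$ is the extension by zero of
$\chi\Delta u+2\chi_z\,\partial_zu+\chi_{zz}u$.

\item[(W3)] Fix $z_0\in(1,1+\ell)$ and put $\Lambda_0=\Lambda(\omega^*_{z_0})$.
For small $h$ there is $f_h\in D(P_h)$, supported in $\{|z-z_0|\le\sqrt h\}$, with
$\|f_h\|=1$ and $\|(P_h-\Lambda_0)f_h\|=O(\sqrt h)$.
\end{enumerate}

Fact (W1) follows from $\omega_z^*\subset\omega_{s(z)}$. For (W2), note that
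$H=z-1-\ell$ when $Y\in\partial\omega_{s(z)}$. Hence
$\partial W\cap\{z<1+\ell\}\subset K_h$, and $W$ is both open and closed in
$\Omega\cap\{z<1+\ell\}$. For (W3), let $\phi(\cdot,z)$ be the positive normalized
first eigenfunction of $\omega_z^*$. As the eigenvalue is simple,
$\Lambda(\omega_z^*)$ is smooth in $z$ and $\phi$ is smooth in $(Y,z)$ up to the
boundary. Take $g\in\mathcal C_c^\infty((-1,1))$ with $\|g\|=1$, and
\[
f_h=h^{-d/2-1/4}\,\phi(y/h,z)\,g\bigl((z-z_0)/\sqrt h\bigr).
\]
Then $(P_h-\Lambda_0)f_h=(\Lambda(\omega_z^*)-\Lambda_0)f_h-h^2\partial_z^2f_h$,
which is $O(\sqrt h)$ in $L^2$.

In the next two subsections, $\Omega$ is any set as in (W2). The functions we
construct are supported in $\overline W$. They depend neither on the choice of $K$
nor on the feedback coefficient on $\partial B(0,3)$.

\subsection{Below the threshold: trapped waves}

Let $n\ge3$ and $0<\varepsilon\le1$. We apply Proposition \ref{drum} with
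$\kappa=-\varepsilon/4$ and $\eta=\varepsilon/8$, and we fix $L$. By \eqref{hess},
for small $h$,
\begin{equation}\label{hT}
c_{d+L}(\nabla^2\varphi_h)\ge-\varepsilon/2,\qquad
\tfrac12\I\le\nabla^2\varphi_h\le(L+1)\I .
\end{equation}
Property (iii) gives $\Lambda(\omega_1)\ge e^{\varepsilon/4}\Lambda(\omega_0)$.
Divide $[0,1]$ into equal intervals. At least one of them, say $[s_0,s_1]$,
satisfies
\begin{equation}\label{bar}
\Lambda(\omega_{s_0})<\Lambda(\omega_{s_1}).
\end{equation}
We take $\ell=e^{L(s_1-s_0)}-1$. It can be made arbitrarily small, with the
same $L$.

\begin{lemma}\label{trap}
Assume \eqref{bar} and fix $r$ small enough. There is $\alpha_0>0$ such that, for
small $h$, one can find $k_h>0$ and $U_h=(w_h,ik_hw_h)\in D(\A)$, supported in
$\overline W$, with
\[
\|U_h\|=1,\qquad\|(\A-ik_h)U_h\|\le e^{-\alpha_0k_h},\qquad
k_h\to\infty\ \text{ as }h\to0 .
\]
\end{lemma}

\begin{proof}
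The function $s\mapsto\Lambda(\omega_s)$ is continuous. Choose $z_0$ close to $1$,
and then $r$ small, so that $\Lambda_0<\Lambda(\omega_{s_1})$. There are
$\alpha>0$ and $z_1\in(1,1+\ell)$ such that
$\Lambda(\omega_{s(z)})\ge\Lambda_0+3\alpha^2$ on $[z_1,1+\ell]$. Let $u$ be a real
normalized eigenfunction for the first eigenvalue $\Lambda_h$ of $P_h$. By (W1)
and (W3), for small $h$,
\[
\min_s\Lambda(\omega_s)\le\Lambda_h\le\Lambda_0+\alpha^2 .
\]
We use Agmon's method \cite{A}. Put $g=e^{\alpha(z-z_1)_+/h}u$. Testing the
equation against $e^{2\alpha(z-z_1)_+/h}u$ gives
\[
h^2\|\nabla g\|^2=\Lambda_h\|g\|^2+\alpha^2\int_{z>z_1}g^2 .
\]
With (W1) this yields
\[
h^2\|\partial_zg\|^2+\alpha^2\int_{z>z_1}g^2\le\Lambda_h\int_{z<z_1}u^2\le\Lambda_h .
\]
Take $z_2\in(z_1,1+\ell)$, and $\chi$ as in (W2) with $\chi=1$ for $z\le z_2$. On
$\{z\ge z_2\}$, the $L^2$ norms of $u$ and $h\partial_zu$ are
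$O(e^{-\alpha(z_2-z_1)/h})$. Let $k_h=\sqrt{\Lambda_h}/h$. Then $\|\chi u\|\to1$
and
\[
\|(\Delta+k_h^2)(\chi u)\|=O\bigl(h^{-1}e^{-\alpha(z_2-z_1)/h}\bigr).
\]
A suitable multiple $w_h$ of $\chi u$ has the required properties.
\end{proof}

\subsection{Just above the threshold: slow waves}

Let $n\ge4$, $0<c\le\frac12$ and $0<\ell\le\frac12$. We take
\[
\kappa=2c,\qquad\eta=\frac cd,\qquad L=\frac d{d-2}=\frac{n-1}{n-3},\qquad s_0=0 .
\]
This value of $L$ is allowed by Proposition \ref{drum}(ii), and it does not depend
on $c$. Given $\varepsilon>0$, \eqref{hess} shows that for small $h$
\begin{equation}\label{hS}
c_{d+L}(\nabla^2\varphi_h)\ge c,\qquad\I\le\nabla^2\varphi_h\le(L+\varepsilon)\I .
\end{equation}

\begin{lemma}\label{slow}
Let $T=\ell/(30\sqrt c)$ and fix $r$ small enough. For small $h$ there is a
function $w(t,x)$, supported in $[0,T]\times\overline W$, such that
$(w,w')\in\mathcal C([0,T];D(\A))\cap\mathcal C^1([0,T];\mathcal H)$ and
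\begin{equation}\label{app}
\|(w,w')(0)\|=1,\qquad
\int_0^T\|w''-\Delta w\|\,dt\to0\quad\text{as }h\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z_0=1+\ell/2$, and choose $r$ so small that
$\Lambda_0\le e^c\Lambda(\omega_{s(z_0)})$. By Proposition \ref{drum}(iii), the
ratio of two values of $\Lambda(\omega_s)$ is at most $e^{5c}$. So, with
$V=3\sqrt c$,
\begin{equation}\label{flat}
\Lambda(\omega_s)\ge e^{-6c}\Lambda_0\ge(1-V^2)\Lambda_0\qquad(0\le s\le1).
\end{equation}
The function $u(t)=\exp(it\sqrt{P_h}/h)f_h$ is a strong solution of the Dirichlet
wave equation in $W$. We show that its energy travels upward at a speed at most
$V$, up to $o(1)$. By (W3) and the spectral theorem, uniformly in $t$,
\[
\|u\|=1,\qquad h\|\nabla u\|=O(1),\qquad
\|(P_h-\Lambda_0)u\|+\|hu'-i\sqrt{\Lambda_0}\,u\|=O(\sqrt h).
\]
Let $\psi(z)\ge0$ range over a bounded subset of $W^{1,\infty}(\R)$, and put
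$I_\psi=\Lambda_0\int\psi|u|^2$. Testing $(P_h-\Lambda_0)u$ against $\psi\bar u$,
and using the estimate for $hu'$, we obtain
\[
h^2\int\psi|\nabla u|^2=I_\psi+o(1),\qquad h^2\int\psi|u'|^2=I_\psi+o(1).
\]
By (W1) and \eqref{flat}, the first relation implies
$h^2\int\psi|\partial_zu|^2\le V^2I_\psi+o(1)$. With
$\mathfrak e=\frac{h^2}2(|u'|^2+|\nabla u|^2)$, the Cauchy--Schwarz inequality now
gives
\begin{equation}\label{flux}
\int\psi\,\mathfrak e=I_\psi+o(1),\qquad
h^2\int\psi\,|\partial_zu|\,|u'|\le V\int\psi\,\mathfrak e+o(1).
\end{equation}

Take a smooth non-decreasing function $\xi$ which vanishes for $z\le1+0.6\ell$ and
equals $1$ for $z\ge1+0.7\ell$. By the local energy identity and \eqref{flux},
\[
\frac d{dt}\int\xi(z-Vt)\,\mathfrak e
=-\int\xi'(z-Vt)\bigl(V\mathfrak e+h^2\re(\partial_zu\,\overline{u'})\bigr)\le o(1).
\]
At $t=0$ the integral on the left is $o(1)$, by \eqref{flux} and the support of
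$f_h$. Since $VT=0.1\ell$, we conclude that
\[
\sup_{0\le t\le T}\int_{z\ge1+0.8\ell}\bigl(\mathfrak e+|u|^2\bigr)=o(1).
\]
The bound for $|u|^2$ comes from the first relation in \eqref{flux}.

Finally take $\chi=1$ for $z\le1+0.8\ell$ and $\chi=0$ for $z\ge1+0.9\ell$. By
(W2), $h\|(\partial_t^2-\Delta)(\chi u)\|\to0$ uniformly on $[0,T]$. On the other
hand $h^2\|(\chi u,\chi u')(0)\|^2\to2\Lambda_0$. We obtain $w$ by normalizing
$\chi u$.
\end{proof}

\subsection{Proof of Theorems \ref{T2} and \ref{T4}}

\begin{proof}[Proof of Theorem \ref{T2}]
We attach to $K_0$ a sequence of guides $W_j$, all built with the same $L$, whose
heights $\ell_j$ tend to $0$. Let $\varphi^j$ and $K^j$ be the corresponding
functions and obstacles. The parameters $h_j$ are chosen successively, so small
that the shells $h_j\overline{\mathcal R}$ are disjoint, that \eqref{out} holds,
and that the following requirements are met.

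In case (a) we use the guides of Section 5.3. We require \eqref{hT}, and that
Lemma \ref{trap} provide $k_j\ge j+1$ and $U_j$ with
\begin{equation}\label{qm}
\|U_j\|=1,\qquad\|(\A-ik_j)U_j\|\le e^{-k_j/\log k_j}.
\end{equation}
In case (b) we use the guides of Section 5.4, with $\ell_j=1/(j+1)$ and
$c_j=(\ell_j/(30j))^2$, so that $T=j$. We require \eqref{hS}, and that Lemma
\ref{slow} provide $w_j$ for which the integral in \eqref{app} is at most $1/j$.

Put
\[
\varphi=\varphi_0+\sum_{j\ge1}(\varphi^j-\varphi_0),\qquad K=\bigcup_{j\ge1}K^j .
\]
The terms of the sum have uniformly bounded Hessians. Their supports are disjoint
and shrink to the point $x_*=(0,1)$. Hence $\varphi\in\mathcal C^{1,1}$, and
$\varphi$ is smooth outside $x_*$. There it satisfies \eqref{hT} in case (a), and
\eqref{hS} with $c=0$ in case (b). We take $\m=2\nabla\varphi$ in case (a) and
$\m=\nabla\varphi$ in case (b). Then $\nabla\m\ge\I$ a.e., and
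$c(\m)\ge-\varepsilon$, respectively $c(\m)\ge0$. As $\m(0)=0$, we have
$\m(x)\cdot x\ge|x|^2$. So $\m$ vanishes only at $0$, and $\m\cdot\nu>0$ on
$\partial G$.

The set $K$ is compact and meets no $W_j$. By \eqref{out},
$\partial K\setminus\{x_*\}$ is smooth and $\m$ points strictly out of $K$ there.
The axis $\{y=0\}$ is a union of orbits. Its intersection with $K$ is
$\{|z|\le1\}$, which is backward invariant. All other orbits avoid $x_*$, so they
cannot leave $K$ in backward time. Hence $\Phi_{-t}(K)\subset K$ for $t\ge0$.
Every point of $\Omega$ is then joined, within $\Omega$, to the shell
$\{2<|x|<3\}$ by its forward orbit. Thus $\Omega$ is connected and \eqref{H} holds.

In case (a), let $t_j=\frac12e^{k_j/\log k_j}$. Duhamel's formula and \eqref{qm}
give $\|S(t_j)U_j\|\ge\frac12$, while the graph norm of $U_j$ is at most $k_j+2$.
For $p>2$ it follows that
\[
(\log t_j)^{p/2}\,\|S(t_j)\|_{D(\A)\to\mathcal H}\to\infty .
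\]
The Banach--Steinhaus theorem provides the required strong solution.

In case (b), $w_j$ vanishes near $\partial G$, so the energy identity gives
$\|(w_j,w_j')(j)\|\ge1-1/j$. Duhamel's formula then gives $\|S(j)\|\ge1-2/j$.
Since $\|S(t)\|$ is non-increasing and at most $1$, it equals $1$ for all $t$. By
Theorem \ref{T1}(i), $c(\m)$ cannot be positive. Hence $c(\m)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The upper bound follows from Theorem \ref{T3}.

For the lower bounds we use a single guide. Let $\Omega_h=G\setminus K_h$, where
$G=B(0,3)$. It is smooth, and it is connected by the argument above. By
\eqref{out}, the smooth field $\nabla\varphi_h$ gives $\partial\Omega_N=\partial G$.

Suppose that $w$ is supported in $\overline W$ and satisfies \eqref{app} for some
fixed $T$. Let $u$ solve $(\Sigma')$ in $\Omega_h$ with the same initial data as
$w$, so that $E(0)=\frac12$. The difference $u-w$ has zero initial and boundary
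data. The direct inequality \cite[Chapter I]{L} gives
\[
\|\partial_\nu u\|_{L^2(\partial G\times(0,T))}
=\|\partial_\nu(u-w)\|_{L^2(\partial G\times(0,T))}
\le C_T\int_0^T\|w''-\Delta w\|\,dt .
\]
Here $C_T$ is independent of $h$. Indeed, the proof uses only the energy estimate
and one fixed multiplier, equal to $\nu$ on $\partial G$ and supported in
$\{|x|>2\}$. So the constant in \eqref{obs} for $\Omega_h$ and time $T$ tends to
infinity as $h\to0$.

If $\|\m\|_{L^\infty(\Omega)}\le R$, we normalize by passing to the field
$\m(Rx)/R$ on $\Omega/R$. This preserves $\lambda(\m)$ and $c(\m)$, and it divides
times by $R$.

Let $n\ge3$ and $c<0$. We use Section 5.3 with $\varepsilon=\min\{1,|c|\}$,
$\m=2\nabla\varphi_h$ and $R=6(L+1)$. By Lemma \ref{trap}, $w=e^{ik_ht}w_h$
satisfies \eqref{app} for every $T$. Hence $T_n(c)=\infty$.

Let $n\ge4$ and $0<c\le\frac12$. We use Section 5.4 with $\ell=\frac12$,
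$\varepsilon=\frac13$ and $\m=\nabla\varphi_h$. Since $L\le3$, we may take $R=10$.
Lemma \ref{slow} gives \eqref{app} with $T=1/(60\sqrt c)$. Hence
$T_n(c)\ge1/(600\sqrt c)$. As $T_n$ is non-increasing, it follows that
$T_n(0)=\infty$.
\end{proof}

\end{document}
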